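\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\sign}{sign}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{Systematic rounding and the tightest convex relaxation\\ of columnwise sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixed Sparse Coding looks for a matrix with few nonzero entries in each column. Cohen showed that on $[-1,1]^{d\times r}$, the tightest convex relaxation of the largest number of nonzeros in a column is the largest $\ell_1$ norm of a column. His proof computes two successive Fenchel conjugates. This note gives a proof of a few lines. One explicit formula, borrowed from survey sampling, writes any matrix of the box as an average of matrices with entries in $\{-1,0,1\}$, and Jensen's inequality concludes. The proof needs no duality, sorting, induction or polyhedral theory. It also covers a hard sparsity budget and nonnegativity constraints.
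\end{abstract}

\section{Introduction}

Sparse models are often fitted by replacing a count of nonzero entries with a convex function. Among the convex functions that do not exceed the count, the natural choice is the largest one.

\begin{definition}[Tightest convex relaxation]\label{def:tight}
Let $f$ be a real function on a convex set $Q$. A function $h$ is the tightest convex relaxation of $f$ on $Q$ if $h$ is convex, $h\leq f$, and every convex $g:Q\to\mathbb{R}$ with $g\leq f$ satisfies $g\leq h$.
\end{definition}

In this note $Q=[-1,1]^{d\times r}$, where $d,r\geq 1$ are arbitrary. The two functions of interest are
\[
  \ell_{0,0}(X)=\max_{i\leq r}\|X_i\|_0
  \qquad\text{and}\qquad
  \ell_{1,1}(X)=\max_{i\leq r}\|X_i\|_1 ,
\]
where $X_1,\dots,X_r$ are the columns of $X$ and $\|x\|_0$ is the number of nonzero entries of $x$.

\subsection{Motivations}

The Mixed Sparse Coding (MSC) problem of \citet{cohen} is to minimize $\|Y-DXB^T\|_F^2$ subject to $\ell_{0,0}(X)\leq k$, for given matrices $Y$, $D$ and $B$. Proposition~6 of that paper states that $\ell_{1,1}$ is the tightest convex relaxation of $\ell_{0,0}$ on $Q$. The paper labels none of its results a theorem. I take this one as the main result, because it is the basis of the Mixed LASSO and has by far the longest proof. The other propositions are not revisited here.

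For $r=1$ the statement is classical. It does not extend formally to $r>1$, since the relaxation of a maximum of functions can be larger than the maximum of their relaxations.

\subsection{Contributions}

The contribution is a direct and self-contained proof. I round the partial sums of the absolute values in every column, using the same shift $u\in[0,1)$ for all columns. The map $t\mapsto\fl{t+u}$ is unbiased, so the rounded matrices average to the original one. It is also nondecreasing, so it commutes with the maximum over the columns. These two facts give the result.

The rounding itself is classical, see Section~\ref{sec:sampling}. What I have not found in the literature is its use to prove this statement.

\subsection{Structure}

Section~\ref{sec:background} reviews the existing arguments and the origin of the rounding. Section~\ref{sec:main} states the results, and Appendix~\ref{sec:proofs} contains their complete proofs.

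\subsection{Notations}

The entry of $X$ in row $j$ and column $i$ is $X_{ji}$. The largest integer not exceeding $t$ is $\fl{t}$. I set $\sign(t)=1$ for $t\geq 0$ and $\sign(t)=-1$ for $t<0$. Matrices are integrated entrywise.

\section{Background}\label{sec:background}

The works below are cited for comparison and credit. None of their results is assumed in the proofs.

\subsection{Relaxations computed by duality}

\begin{itemize}
  \item \citet{cohen} computes the conjugate of $\ell_{0,0}$ by sorting each column of the dual variable and optimizing over the sparsity level. The second conjugate is a maximization in which the sorting permutations depend on the unknown. It is handled by a case distinction, followed by a description of the remaining candidates.
  \item \citet{elhalabi15} compute the relaxation of penalties described by totally unimodular constraints. Their Section~6.1 treats the case of at most one nonzero per group. Cohen's statement can also be derived from their general result, by encoding the common bound on the column sparsities with auxiliary binary variables. That route relies on conjugation, the integrality theorem for totally unimodular linear programs, and a minimax theorem.
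  \item \citet[Section~4.2]{obozinski} show that the exclusive Lasso norms, a family containing $\ell_{1,1}$, are tightest among \emph{positively homogeneous} convex relaxations. This is a weaker requirement than Definition~\ref{def:tight}, and the two notions differ for some penalties \citep{elhalabi18}.
\end{itemize}

\subsection{Sparse decompositions and systematic sampling}\label{sec:sampling}

For an integer $k\geq 1$, a vector of $[-1,1]^d$ with $\ell_1$ norm at most $k$ is a convex combination of $k$-sparse vectors of $[-1,1]^d$. \citet{cai} and \citet{xu} prove refined forms of this fact by induction on the size of the support. Applied to each column, it bounds the relaxation of $\ell_{0,0}$ by $\ell_{1,1}$ rounded up to an integer.

The rounding used below is, on a single column, the systematic sampling scheme of \citet{madow}: place intervals of prescribed lengths end to end, and select those that meet a randomly shifted copy of the integers. A threshold shared by all coordinates is familiar from the extension of set functions due to \citet{lovasz}. The idea of proving that a relaxation is exact by dependent randomized rounding is developed by \citet{bertsimas}.

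\section{Convex relaxation of columnwise sparsity}\label{sec:main}

\subsection{Rounding all columns with one shift}

Fix $X\in Q$ and let $s_{ji}=|X_{1i}|+\dots+|X_{ji}|$, with $s_{0i}=0$. For $u\in[0,1)$, define the matrix $Z(u)$ by
\begin{equation}\label{eq:Z}
  Z_{ji}(u)=\sign(X_{ji})\,\bigl(\fl{s_{ji}+u}-\fl{s_{j-1,i}+u}\bigr).
\end{equation}

\begin{lemma}\label{lem:round}
The step function $Z$ takes its values in $\{-1,0,1\}^{d\times r}$, and
\[
  \int_0^1 Z(u)\,du=X,
  \qquad
  \ell_{0,0}(Z(u))=\fl{\ell_{1,1}(X)+u}\quad\text{for all }u\in[0,1).
\]
\end{lemma}

For the matrix below, $Z$ is constant on each quarter of $[0,1)$, and the decomposition reads
\[
  \begin{bmatrix}1/2&3/4\\-1&1/2\end{bmatrix}
  =\frac14\left(
  \begin{bmatrix}0&0\\-1&1\end{bmatrix}+
  \begin{bmatrix}0&1\\-1&0\end{bmatrix}+
  \begin{bmatrix}1&1\\-1&0\end{bmatrix}+
  \begin{bmatrix}1&1\\-1&1\end{bmatrix}\right).
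\]
The values of $\ell_{0,0}$ on the right are $1,1,2,2$. Their mean $3/2$ is the value of $\ell_{1,1}$ on the left.

\underline{Remark on the common shift}: Rounding the columns independently would not work. For $d=1$, $r=2$ and $X=[1/2,\,1/2]$, the mean of $\ell_{0,0}$ would then be $3/4$, whereas $\ell_{1,1}(X)=1/2$.

\subsection{The tightest convex relaxation}

Cohen's result follows from Lemma~\ref{lem:round} by one application of Jensen's inequality.

\begin{proposition}[{\citealp[Proposition~6]{cohen}}]\label{prop:main}
On $Q=[-1,1]^{d\times r}$, the function $\ell_{0,0}$ has tightest convex relaxation $\ell_{1,1}$.
\end{proposition}

\underline{Relation with the biconjugate}: The original proof ends with the identity $\ell_{0,0}^{**}=\ell_{1,1}$ on $Q$, where $\ell_{0,0}^{**}$ is the supremum of the affine functions lying below $\ell_{0,0}$ on $Q$. This form follows at once. Each such affine function is at most $\ell_{1,1}$ on $Q$ by Proposition~\ref{prop:main}. Among them are the maps $X\mapsto\varepsilon^TX_i$ with $\varepsilon\in\{-1,1\}^d$ and $i\leq r$, whose maximum is $\ell_{1,1}$.

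\subsection{Sparsity budget and nonnegativity}

MSC imposes the hard constraint $\ell_{0,0}(X)\leq k$, and nonnegative MSC adds $X\geq 0$. The same proof accommodates both constraints.

\begin{proposition}\label{prop:budget}
For an integer $1\leq k\leq d$, let
\[
  Q_k=\{X\in Q:\ \ell_{0,0}(X)\leq k\},
  \qquad
  P_k=\{X\in Q:\ \ell_{1,1}(X)\leq k\}.
\]
Then $P_k$ is the convex hull of $Q_k$, and $\ell_{1,1}$ is the largest convex function on $P_k$ that is at most $\ell_{0,0}$ on $Q_k$. Both statements remain true when $Q$ is replaced by $[0,1]^{d\times r}$.
\end{proposition}

The case $k=d$ is Proposition~\ref{prop:main}. The case $k=1$ recovers the result of \citet[Section~6.1]{elhalabi15} when the groups are the columns. The description of the convex hull also follows from \citet{cai} or \citet{xu}.

\section{Conclusions and open questions}

The norm $\ell_{1,1}$ is the tightest relaxation of $\ell_{0,0}$ because every $X\in Q$ is an explicit average of matrices of $Q$ on which $\ell_{0,0}$ has mean $\ell_{1,1}(X)$. The argument uses that the columns are disjoint groups of entries, so that the partial sums of every group start from zero. I leave open which families of overlapping groups admit an equally explicit decomposition.

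\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:round}}

For any real $t$,
\begin{equation}\label{eq:floor}
  \int_0^1\fl{t+u}\,du=t,
\end{equation}
because the integrand equals $\fl{t}+1$ on an interval of length $t-\fl{t}$, and $\fl{t}$ elsewhere. Integrating~\eqref{eq:Z} therefore gives $\sign(X_{ji})(s_{ji}-s_{j-1,i})=X_{ji}$.

Since $0\leq s_{ji}-s_{j-1,i}\leq 1$, the difference of floors in~\eqref{eq:Z} is $0$ or $1$. The number of nonzeros in column $i$ of $Z(u)$ is the sum of these differences over $j$, which telescopes to $\fl{s_{di}+u}-\fl{u}=\fl{\|X_i\|_1+u}$. The floor is nondecreasing, so the maximum over $i$ is $\fl{\ell_{1,1}(X)+u}$. \qed

\subsection{Proof of Proposition~\ref{prop:main}}

The function $\ell_{1,1}$ is a maximum of convex functions, hence convex. It is at most $\ell_{0,0}$ on $Q$, since all entries have absolute value at most $1$.

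Let $g\leq\ell_{0,0}$ be convex on $Q$, and let $X\in Q$. By Lemma~\ref{lem:round}, $X=\int_0^1Z(u)\,du$ is a finite convex combination of points of $Q$. Convexity, Lemma~\ref{lem:round} and~\eqref{eq:floor} give
\begin{equation}\label{eq:jensen}
  g(X)\leq\int_0^1 g(Z(u))\,du
  \leq\int_0^1\ell_{0,0}(Z(u))\,du
  =\int_0^1\fl{\ell_{1,1}(X)+u}\,du
  =\ell_{1,1}(X),
\end{equation}
as required. \qed

\subsection{Proof of Proposition~\ref{prop:budget}}

Since $\ell_{1,1}$ is convex and at most $\ell_{0,0}$ on $Q$, the set $P_k$ is convex and contains $Q_k$. Conversely, let $X\in P_k$. Lemma~\ref{lem:round} gives $\ell_{0,0}(Z(u))\leq\fl{k+u}=k$, so every $Z(u)$ lies in $Q_k$ and $X$ lies in the convex hull of $Q_k$. For the same reason, \eqref{eq:jensen} holds for every convex $g$ on $P_k$ with $g\leq\ell_{0,0}$ on $Q_k$. Finally, $X\geq 0$ implies $Z(u)\geq 0$, so the argument applies unchanged to $[0,1]^{d\times r}$. \qed

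\end{document}
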